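# A Short Proof of the Tracking-Regret Bound for Bandit Submodular Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the tracking-regret bound stated by Xu, Lin, and Tzoumas for *Bandit Sequential Greedy* (BSG), an algorithm for multi-robot coordination with bandit feedback. The bound cannot be proved for BSG exactly as printed: we show that BSG has linear regret on an instance with one agent and a constant objective. We therefore make two changes to the algorithm, and then prove the full bound in the original model. The environment may be adaptive, the number of changes of the optimum is unknown, and each agent evaluates the objective once per step. The proof is elementary and invokes no regret theorem. Measuring marginal gains in a random order, with suitable weights, raises the approximation factor from $1/2$ to $1-1/e$. The surplus pays for a constant learning rate, so nothing has to be tuned. The argument also gives a stronger bound, logarithmic in the horizon for a fixed number of changes.

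## I. Introduction

Robots that track targets or monitor an area gather overlapping information. Their coordination is therefore often posed as

$$\max_{a_{i,t}\in\mathcal V_i,\ i\in\mathcal N} f_t(\{a_{i,t}\}_{i\in\mathcal N}),\qquad t=1,\dots,T,$$

where $\mathcal N$ is a set of $n$ robots, $\mathcal V_i$ contains robot $i$'s $K_i$ actions, and $f_t$ is submodular. If $f_t$ is known, Sequential Greedy attains half of the optimum [2].

Xu, Lin, and Tzoumas [1] consider robots that learn about $f_t$ only after acting, and only through the actions they executed. Their main result [1, Theorem 2] states that, with probability at least $1-\delta$, BSG falls short of half the optimal total value by at most

$$\tilde O\Big[\sqrt{Tn\bar K(\Delta+n)}\Big]+\log\frac1\delta\;\tilde O\Bigg[\sqrt{Tn\sum_i\frac{K_i}{\Delta_i+1}}+n\Bigg].\tag{1}$$

Here $\Delta_i$ counts the changes of robot $i$'s optimal action, $\Delta=\sum_i\Delta_i$, $\bar K=\max_iK_i$, and $\tilde O$ omits logarithmic factors.

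*a) The Existing Route:* The proof in [1] asks each agent for regret $\tilde O(\sqrt{K_iT(\Delta_i+1)})$ without knowledge of $\Delta_i$. For this purpose, its subroutine EXP3$^\star$-SIX aggregates $\lceil\log_2T\rceil$ copies of EXP3-SIX [3] with different learning rates.

*b) Its Obstacle:* Marinov and Zimmert [4] showed that no bandit algorithm has such switching regret against adaptive adversaries. M. Zhang [5] recently attained it against oblivious adversaries, in expectation, using dyadic-interval subroutines, randomized learning rates, and restarts. That result does not cover the adaptive, high-probability setting of (1).

**Goal.** We seek a direct proof of (1) that avoids this single-agent problem.

**Contributions.** The theorem of [1] is false for the printed algorithm (Section V), so some change is unavoidable. We prove (1), with no further assumption on the environment or the feedback, for a variant that we call *Shuffled BSG*. The proof has two steps, one for each change.

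1. A one-line update with a constant learning rate earns a $(1-\varepsilon)^2$ fraction of the reward of any action sequence, less a fixed cost per switch (Theorem 1).
2. Weighted marginal gains in a random order turn these guarantees into a team guarantee with factor $(1-\varepsilon)^2(1-1/e)$ (Theorem 2). For $\varepsilon=1/10$, the factor exceeds $1/2$.

**Related Work.** Both steps build on known ideas. Trading a multiplicative loss for a small additive one is the *low approximate regret* approach of Foster et al. [6]. Lykouris et al. [7] developed it for shifting comparators under bandit feedback. Our update is a variant of Bush–Mosteller and Cross reinforcement [8], [9], with a probability floor that plays the same role as in Fixed Share and EXP3.S [10], [11].

The weight $e^{x-1}$ in the second step comes from non-oblivious submodular optimization [12], [13], and appears with random ranks in the analysis of online matching [14]. Inequality (9) below is a random-order form of the non-oblivious inequality. Q. Zhang et al. [15] apply that technique to online multi-agent coordination, using gradient estimates that involve unexecuted actions. Our contribution is to combine these ideas within the feedback model of [1], where they remove the need to adapt to $\Delta$.

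## II. Bandit Submodular Coordination

We use the model of [1]. Write $[T]=\{1,\dots,T\}$ and $f(a\mid\mathcal A)=f(\mathcal A\cup\{a\})-f(\mathcal A)$, and let $\mathbf 1(\cdot)$ be the indicator function.

**Agents and Actions.** Each action is labeled by its agent, so the finite sets $\mathcal V_i$ are disjoint. A *joint action* contains one element of each $\mathcal V_i$.

**Objective Function.** Each $f_t$ is a set function on $\bigcup_i\mathcal V_i$ of the following kind.

**Definition 1** (Normalized, Non-Decreasing, and Submodular Function). *We require $f(\emptyset)=0$ and $f(a\mid\mathcal A)\ge f(a\mid\mathcal B)\ge0$ for every $a$ and all $\mathcal A\subseteq\mathcal B$.*

Marginal gains are at most $1$, as in [1], where they serve as rewards in $[0,1]$. Hence every joint action has value in $[0,n]$.

**Environment.** The environment chooses $f_t$ knowing everything that happened before step $t$, but not the agents' random draws at step $t$. We write $\mathbb E_t$ for the expectation given this past and $f_t$.

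**Problem 1** (Bandit Submodular Coordination [1]). *At each $t\in[T]$, the agents execute a joint action $\mathcal A_t=\{a_{i,t}\}_{i\in\mathcal N}$, aiming to maximize $f_t(\mathcal A_t)$. They may evaluate $f_t$ only afterwards, and only on subsets of $\mathcal A_t$.*

## III. Shuffled Bandit Sequential Greedy Algorithm

We describe the learner carried by each agent, and then the rewards that the team feeds to it.

### A. Tracking a Fraction of the Best Reward with Bandit Feedback

**Problem 2** (Single-Agent Tracking). *An agent has a set $\mathcal V$ of $K$ actions. At step $t$, it draws $a_t$ from a distribution $p_t$ determined by the past, and observes $r_t(a_t)$. The reward vector $r_t\in[0,1]^{\mathcal V}$ may be random and may depend on the past. Given the past, it is independent of $a_t$.*

Let $\bar r_t=\mathbb E_t\,r_t$. For a sequence $u\in\mathcal V^T$, let $P(u)=\sum_{t<T}\mathbf 1(u_t\ne u_{t+1})$.

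> **Algorithm 1: Reinforcement with a Floor.**
> *Input:* $\mathcal V$ and $\varepsilon\in(0,1)$.
>
> Set $\eta=\varepsilon^2/K$ and let $p_1$ be uniform. At each step $t$, draw $a_t\sim p_t$, receive $r_t(a_t)$, and set
> $$p_{t+1}(a)=\frac{p_t(a)+\eta\,r_t(a_t)\big[(1-\varepsilon)\mathbf 1(a=a_t)+\varepsilon/K\big]}{1+\eta\,r_t(a_t)},\qquad a\in\mathcal V.$$

The bracket is a probability distribution with entries at least $\varepsilon/K$, and $p_{t+1}$ is a convex combination of it and $p_t$. Thus $p_t(a)\ge\varepsilon/K$ always.

**Theorem 1** (Performance of Algorithm 1). *In Problem 2, the random variable*

$$X=\max_{u\in\mathcal V^T}\Bigg\{\sum_{t=1}^T\Big[(1-\varepsilon)^2\,\bar r_t(u_t)-\bar r_t^\top p_t\Big]-\frac{P(u)+1}{\eta}\log\frac{K^2T}{\varepsilon}\Bigg\}$$

*satisfies $\mathbb E\,e^{\eta X}\le1$.*

The proof is in Appendix A. The discount $(1-\varepsilon)^2$ is the reason that the lower bound of [4] does not apply.

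### B. The Shuffled BSG Algorithm

> **Algorithm 2: Shuffled BSG.**
> *Input:* $\{\mathcal V_i\}_{i\in\mathcal N}$ and $\varepsilon\in(0,1)$.
>
> Each agent $i$ runs Algorithm 1 on $\mathcal V_i$, with rate $\eta_i=\varepsilon^2/K_i$ and distributions $p_{i,t}$. At each step $t$:
>
> 1. The agents independently draw and execute $a_{i,t}\sim p_{i,t}$.
> 2. They draw fresh independent ranks $x_{i,t}$, uniform on $[0,1]$. Let $\mathcal A_t(z)=\{a_{j,t}:x_{j,t}<z\}$.
> 3. In increasing order of rank, each agent $i$ evaluates $f_t(\mathcal A_t(x_{i,t})\cup\{a_{i,t}\})$ and passes the set and its value to the next agent.
> 4. Each agent $i$ gives its learner the reward $e^{x_{i,t}-1}f_t(a_{i,t}\mid\mathcal A_t(x_{i,t}))$.

BSG has the same structure, but uses EXP3$^\star$-SIX as its learner and unweighted gains in a fixed order. Shuffled BSG needs neither $T$ nor any $\Delta_i$.

## IV. Performance Guarantees of Shuffled BSG

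### A. Computational Complexity

**Proposition 1** (Computational Complexity). *In each step, agent $i$ performs one function evaluation and $O(K_i)$ arithmetic operations, and the team sorts $n$ numbers.*

Indeed, an agent's marginal gain is its own evaluation minus its predecessor's, with $f_t(\emptyset)=0$ used by the first agent. Every evaluated set lies in $\mathcal A_t$, as Problem 1 requires.

### B. Approximation Performance

Let $\mathcal O_t=\{o_{i,t}\}_{i\in\mathcal N}$ maximize $f_t$ over joint actions. Ties may be broken in any way, even in hindsight.

**Definition 2** ($\alpha$-Approximate Tracking Regret). *The realized regret and its stepwise expectation are*

$$R^{(\alpha)}=\sum_{t=1}^T\big[\alpha f_t(\mathcal O_t)-f_t(\mathcal A_t)\big],\qquad \bar R^{(\alpha)}=\sum_{t=1}^T\big[\alpha f_t(\mathcal O_t)-\mathbb E_tf_t(\mathcal A_t)\big].$$

**Definition 3** (Adversarial Effect [1]). *Let $\Delta_i=\sum_{t<T}\mathbf 1(o_{i,t}\ne o_{i,t+1})$ and $\Delta=\sum_i\Delta_i$.*

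The statement in [1] involves both an expectation and a failure probability. Its proof averages over each step's draw, so we read it as a bound on $\bar R^{(1/2)}$. Part (ii) below is this bound, and part (iii) covers the other two natural readings.

**Theorem 2** (Approximation Performance). *Let $\delta\in(0,1)$, $L=\log(1/\delta)$, and $\Lambda=\log(10\bar K^2T)$. Shuffled BSG has the following guarantees in every environment.*

*(i) For any $\varepsilon\in(0,1)$ and $\alpha=(1-\varepsilon)^2(1-1/e)$, with probability at least $1-\delta$,*

$$\bar R^{(\alpha)}\le\frac1{\varepsilon^2}\sum_iK_i\Big[(\Delta_i+1)\log\frac{K_i^2T}{\varepsilon}+L\Big].\tag{2}$$

*(ii) For $\varepsilon=1/10$, with probability at least $1-\delta$,*

$$\bar R^{(1/2)}\le8\sqrt{\Lambda\,Tn\bar K(\Delta+n)}+5L\sqrt{Tn\sum_i\frac{K_i}{\Delta_i+1}}.\tag{3}$$

*(iii) For $\varepsilon=1/10$, we have $\mathbb E R^{(1/2)}\le8\sqrt{\Lambda\,Tn\bar K(\mathbb E\Delta+n)}$. Also, with probability at least $1-2\delta$, the realized regret $R^{(1/2)}$ satisfies (3) with the constants $8,5$ replaced by $9,6$.*

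The proof is in Appendix B. Bound (3) follows by taking the geometric mean of (2) and the trivial bound $nT/2$. This is the only source of its factor $\sqrt T$.

## V. A Counterexample for the Original BSG

The next result explains why the algorithm has to be changed. It plays no part in the proof of Theorem 2.

**Proposition 2** (Linear Regret of BSG). *Consider one agent with actions $\{1,\dots,300\}$ and $f_t(\mathcal A)=\frac12\mathbf 1(1\in\mathcal A)$ for all $t$, so that $\Delta=0$. For all sufficiently large $T$, BSG as specified in [1, Algorithms 1 and 2] has $\mathbb ER^{(1/2)}\ge T/8$. Moreover, each of $R^{(1/2)}$ and $\bar R^{(1/2)}$ is at least $T/16$ with probability at least $1/3$.*

The proof is in Appendix C. On this instance, (1) with $\delta=1/4$ is $\tilde O(\sqrt T)$, so the bound fails under all three readings.

The gap lies in [1, Appendix A], which applies a full-information bound to the *true* rewards of the EXP3-SIX copies. The aggregation weights are instead updated with estimates, and the bias of these estimates favors copies with large learning rates.

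## VI. Conclusion

**Summary.** We proved the tracking-regret bound of [1], against adaptive environments and with unknown $\Delta$, for a shuffled version of BSG. The margin between $1-1/e$ and $1/2$ replaces the grid of learning rates, the aggregation layer, and the analysis of EXP3-SIX.

**Limitations.** The guarantee concerns the modified algorithm, in which the agents must be able to pass information in a new order at each step. We do not recover the undiscounted single-agent bound of [1, Theorem 1], which the instance of Proposition 2 also refutes. That proposition is asymptotic and says nothing about the horizons simulated in [1].

**Future Work.** We leave open whether a different learner can attain (1) against adaptive environments while keeping BSG's fixed order.

## Appendix A: Proof of Theorem 1

Fix $u\in\mathcal V^T$ and set

$$d_t=(1-\varepsilon)^2\bar r_t(u_t)-\bar r_t^\top p_t,\qquad y_t=\frac{\eta\,r_t(u_t)\mathbf 1(a_t=u_t)}{p_t(u_t)}.$$

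The floor on $p_t$ gives $0\le y_t\le\varepsilon$. Conditional independence gives $\mathbb E_ty_t=\eta\,\bar r_t(u_t)$ and $\mathbb E_tr_t(a_t)=\bar r_t^\top p_t$.

Drop the term $\varepsilon/K$ from the update, and use $1/(1+s)\le1-(1-\varepsilon)s$ for $s\in[0,\varepsilon]$. Then

$$Z_t:=\frac{p_t(u_t)}{p_{t+1}(u_t)}\le\frac{1+\eta\,r_t(a_t)}{1+(1-\varepsilon)y_t}\le1+\eta\,r_t(a_t)-(1-\varepsilon)^2y_t.\tag{4}$$

Hence $\mathbb E_tZ_t\le1-\eta d_t\le e^{-\eta d_t}$, and successive conditioning gives $\mathbb E\prod_te^{\eta d_t}Z_t\le1$.

On each of the $P(u)+1$ maximal intervals where $u$ is constant, the product of the $Z_t$ telescopes to a ratio of two probabilities. That ratio is at least $\varepsilon/K$. Therefore

$$\mathbb E\exp\Big(\eta\sum_td_t\Big)\le(K/\varepsilon)^{P(u)+1}.\tag{5}$$

At most $T^mK^{m+1}$ sequences have $P(u)=m$. Bounding the maximum in $e^{\eta X}$ by a sum and applying (5), we obtain

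$$\mathbb E\,e^{\eta X}\le\sum_u(KT)^{-(P(u)+1)}\le\sum_{m=0}^{T-1}\frac1T=1.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Define agent $i$'s reward vector by

$$r_{i,t}(a)=e^{x_{i,t}-1}f_t(a\mid\mathcal A_t(x_{i,t}))\in[0,1],\qquad a\in\mathcal V_i.\tag{6}$$

It depends only on $f_t$, the ranks, and the other agents' actions. Given the past and $f_t$, it is thus independent of $a_{i,t}$. So each agent faces Problem 2, with $f_t$ counted as part of the past. Let $X_i$ be its variable from Theorem 1.

**One Time Step.** We omit the index $t$ except in $\mathbb E_t$, and set

$$h=\mathbb E_t\int_0^1e^{z-1}f(\mathcal A(z))\,dz\ \ge0.$$

Let $g_i=f(a_i\mid\mathcal A(x_i))$. The ranks are almost surely distinct, so telescoping gives $f(\mathcal A(z))=\sum_ig_i\mathbf 1(x_i<z)$ and $f(\mathcal A)=\sum_ig_i$. The integral therefore equals $\sum_ig_i(1-e^{x_i-1})=f(\mathcal A)-\sum_ir_i(a_i)$. Taking expectations,

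$$\sum_i\bar r_i^\top p_i=\mathbb E_tf(\mathcal A)-h.\tag{7}$$

Now fix any joint action $\mathcal O=\{o_i\}_{i\in\mathcal N}$. Then

$$\begin{aligned}\sum_i\bar r_i(o_i)&=\int_0^1e^{z-1}\,\mathbb E_t\sum_if\big(o_i\mid\mathcal A(z)\setminus\{a_i\}\big)\,dz\\&\ge\int_0^1e^{z-1}\,\mathbb E_t\big[f(\mathcal O\cup\mathcal A(z))-f(\mathcal A(z))\big]\,dz\\&\ge(1-1/e)f(\mathcal O)-h.\end{aligned}\tag{8}$$

The equality conditions the $i$-th term on $x_i=z$. For the first inequality, Definition 1 bounds the $i$-th term below by $f(o_i\mid\mathcal A(z)\cup\{o_1,\dots,o_{i-1}\})$, and these terms telescope. The second inequality is monotonicity.

Multiply (8) by $(1-\varepsilon)^2$, subtract (7), and use $h\ge0$. For every joint action $\mathcal O$, we get

$$\alpha f(\mathcal O)-\mathbb E_tf(\mathcal A)\le\sum_i\big[(1-\varepsilon)^2\bar r_i(o_i)-\bar r_i^\top p_i\big].\tag{9}$$

**Part (i).** Sum (9) over $t$ with $\mathcal O=\mathcal O_t$. By the definition of $X_i$,

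$$\bar R^{(\alpha)}\le\sum_iX_i+\frac1{\varepsilon^2}\sum_iK_i(\Delta_i+1)\log\frac{K_i^2T}{\varepsilon}.\tag{10}$$

Let $\kappa=\sum_i1/\eta_i=\varepsilon^{-2}\sum_iK_i$. Convexity of the exponential and Theorem 1 give

$$\mathbb E\exp\Big(\frac1\kappa\sum_iX_i\Big)\le\sum_i\frac1{\kappa\eta_i}\,\mathbb E\,e^{\eta_iX_i}\le1.$$

By Markov's inequality, $\sum_iX_i\le\kappa L$ with probability at least $1-\delta$. This proves (2).

**Part (ii).** For $\varepsilon=1/10$, we have $\alpha=0.81(1-1/e)>1/2$, so $\bar R^{(1/2)}\le\bar R^{(\alpha)}$. Put

$$U=\sum_iK_i(\Delta_i+1)\le\bar K(\Delta+n),\qquad W=\sum_i\frac{K_i}{\Delta_i+1}.$$

Since $2L\le(\Delta_i+1)+L^2/(\Delta_i+1)$ for each $i$,

$$2L\sum_iK_i\le U+L^2W.\tag{11}$$

As $\Lambda>2$, the right side of (2) is then at most $B=128\Lambda U+50L^2W$. Also, $\bar R^{(1/2)}\le nT/2$ always. Whenever (2) holds,

$$\bar R^{(1/2)}\le\min\{nT/2,\,B\}\le\sqrt{nTB/2}\le8\sqrt{\Lambda nTU}+5L\sqrt{nTW},$$

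which proves (3).

**Part (iii).** Theorem 1 and Jensen's inequality give $\mathbb EX_i\le0$. By (10),

$$\mathbb ER^{(1/2)}=\mathbb E\bar R^{(1/2)}\le\min\{nT/2,\,100\Lambda\,\mathbb EU\}\le8\sqrt{\Lambda nT\,\mathbb EU}.$$

Finally, $R^{(1/2)}-\bar R^{(1/2)}$ is a sum of $T$ martingale differences, each with conditional range at most $n$. By the Azuma–Hoeffding inequality, it is at most $n\sqrt{TL/2}$ with probability at least $1-\delta$. By (11) and $n\le\sum_iK_i$, this quantity is at most $\frac12\sqrt{nTU}+\frac12L\sqrt{nTW}$. A union bound with part (ii) completes the proof. $\blacksquare$

## Appendix C: Proof of Proposition 2

Here $K=300$, and all asymptotics are for $T\to\infty$. With one agent, BSG is EXP3$^\star$-SIX, which we restate with normalized weights. Its parameters are

$$J=\lceil\log_2T\rceil,\qquad\theta=\sqrt{\frac{\log J}{2T}},\qquad\beta=\frac1{T-1},\qquad\gamma_j=\frac12\sqrt{\frac{\log(KT)}{2^{j-1}K}}\quad(j\in[J]).$$

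It draws $a_t$ from $p_t=\sum_jq_{j,t}\,p^j_t$, where $q_1$ and all $p^j_1$ are uniform. Let $\ell_t=1-f_t(\{a_t\})\in\{1/2,1\}$, and define

$$c_{j,t}=\frac{2\gamma_j\ell_t}{p_t(a_t)+\gamma_j},\qquad m_{j,t}=\frac{p^j_t(a_t)\,\ell_t}{p_t(a_t)+\gamma_j}.$$

The constant $1$ in the reward estimates of [1] cancels upon normalization, which leaves these updates:

- To get $p^j_{t+1}$, multiply the entry $p^j_t(a_t)$ by $e^{-c_{j,t}}$, normalize, and mix in the uniform distribution with weight $\beta$.
- Set $q_{j,t+1}\propto q_{j,t}\,e^{-\theta m_{j,t}}$.

Let $M_t=\sum_jq_{j,t}m_{j,t}$, and note that $M_t\le1$. We show that $p_t$ stays spread out by bounding $\mathbb E\sum_tp_t(a_t)$. We treat two groups of copies separately.

**Copies with $\gamma_j\le1$.** From $e^{-s}\le1-s+s^2/2$ for $s\ge0$,

$$\log\frac{q_{1,t+1}}{q_{1,t}}\ge-\theta m_{1,t}+\theta M_t-\frac{\theta^2}2\sum_jq_{j,t}m_{j,t}^2.$$

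We have $m_{1,t}\le1/\gamma_1$. Also, $\sum_jq_{j,t}m_{j,t}^2\le M_t/p_t(a_t)\le1/p_t(a_t)$, whose expectation is $K$. Summing over $t$ and using $\gamma_1\to\infty$,

$$\mathbb E\sum_tM_t\le\frac{\log J}\theta+\frac T{\gamma_1}+\frac{\theta KT}2=o(T).$$

If $\gamma_j\le1$, then $p^j_t(a_t)\le4m_{j,t}$. These copies therefore contribute $o(T)$ in total to $\mathbb E\sum_tp_t(a_t)$.

**Copies with $\gamma_j>1$.** Now $c_{j,t}\in[1/2,2]$. The normalizer in the update of $p_t^j$ is thus $1-p^j_t(a_t)(1-e^{-c_{j,t}})\le e^{-p^j_t(a_t)/3}$. For every action $b$, it follows that

$$p^j_{t+1}(b)\ge(1-\beta)\,p^j_t(b)\exp\Big(\tfrac13p^j_t(a_t)-2\cdot\mathbf 1(a_t=b)\Big).$$

Split $[T]$ into $O(\theta T)$ intervals of length at most $1/\theta$. On one such interval $I$, take $b$ to be a least-played action, and multiply the inequalities over $t\in I$. Since $\beta/K\le p^j_t(b)\le1$ and $(1-\beta)^{-T}=O(1)$,

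$$\sum_{t\in I}p^j_t(a_t)\le\frac{6|I|}K+O(\log T),$$

uniformly in $j$ and $I$.

By Jensen's inequality, the normalizer in the update of $q_t$ is at least $e^{-\theta M_t}\ge e^{-\theta}$. So, throughout $I$, each $q_{j,t}$ is at most $e$ times its value at the start of $I$. The total contribution of these copies to $\sum_tp_t(a_t)$ is therefore at most

$$\frac{6eT}K+O(\theta T\log T)\le\frac{17T}K+o(T).$$

**Conclusion.** We have $\mathbb E_t\,p_t(a_t)=\sum_ap_t(a)^2\ge p_t(1)^2$. By the Cauchy–Schwarz inequality, for large $T$,

$$\frac1T\,\mathbb E\sum_tp_t(1)\le\sqrt{\frac{17}{300}+o(1)}\le\frac14.$$

Hence $\mathbb ER^{(1/2)}=\mathbb E\bar R^{(1/2)}=T/4-\frac12\mathbb E\sum_tp_t(1)\ge T/8$. Both regrets are always at most $T/4$. Each is therefore at least $T/16$ with probability at least $(\frac18-\frac1{16})/(\frac14-\frac1{16})=\frac13$. $\blacksquare$
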